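\documentclass{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{ass}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bi}{\mathbf{i}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dis}{dis}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\val}{val}
\DeclareMathOperator{\smin}{smin}
\DeclareMathOperator{\clr}{clr}
\DeclareMathOperator{\on}{on}
\DeclareMathOperator{\Look}{Look}
\DeclareMathOperator{\List}{List}

\title{Stochastic Non-convex Optimization in High Dimension Needs $\widetilde\Omega(\epsilon_2^{-5})$ Samples for Second-order Convergence, Even with Unlimited Reuse}
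\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much data is needed to find a point where a non-convex population risk has gradient norm at most $\epsilon_1$ and no Hessian eigenvalue below $-\epsilon_2$. Every random function is assumed to have a Lipschitz gradient and bounded gradient noise, and their mean is assumed to have a Lipschitz Hessian. Existing methods spend about $\epsilon_2^{-2}$ fresh samples on each of up to $\epsilon_2^{-3}$ negative curvature steps. We prove that this product cannot be improved by reusing data. For fixed problem constants, $\epsilon_1\le1$, small $\epsilon_2$, and a dimension polynomial in $1/\epsilon_2$, every learner needs $\widetilde\Omega(\epsilon_2^{-5})$ samples, even if it sees each sampled function in full and has unlimited computation. With a known upper bound, this determines the sample complexity up to logarithmic factors for $\epsilon_2^{3/2}\le\epsilon_1\le1$. If each sampled Hessian is also Lipschitz, we prove that $\widetilde\Omega(\epsilon_2^{-3})$ samples are still necessary.
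\end{abstract}

\section{Introduction}
This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in\R^d} f(x)=\E_\xi[f(x;\xi)],
\end{equation}
where the loss $f(x;\xi)$ may be non-convex and the law of $\xi$ is known only through independent samples. The goal is an $(\epsilon_1,\epsilon_2)$-second-order stationary point (SOSP), meaning that $\|\nabla f(x)\|\le\epsilon_1$ and $\nabla^2f(x)\succeq-\epsilon_2I$. For strict saddle objectives, such points lie near local minima~\cite{ge}.

Liu and Yang~\cite{liuyang} showed that an SOSP can be found with high probability in time almost linear in $d$. Their algorithm SNCG-2 takes up to $O(\Delta L_2^2/\epsilon_2^3)$ negative curvature steps, where $\Delta$ is the initial gap and $L_2$ is the Lipschitz constant of $\nabla^2f$. At each of these steps it draws a mini-batch of $\widetilde O(L_1^2/\epsilon_2^2)$ Hessians, where $L_1$ is the smoothness of the losses. It runs an eigensolver on the mini-batch and then discards it. The Hessian mini-batches therefore contain
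\begin{equation}\label{eq:count}
\widetilde O\big(\Delta L_1^2L_2^2/\epsilon_2^5\big)
\end{equation}
samples in total. The term $\epsilon_2^{-5}$ also appears in~\cite{natasha,spider,arjevani}. Yet one mini-batch suffices to check the curvature at any given point. It is natural to hope that the same data could serve many steps, or that a statistically better but slower estimator exists.

The two closest lower bounds do not decide this, because they count oracle calls (see Table~\ref{tab}). Arjevani et al.~\cite{arjevani} prove that zero-respecting algorithms need $\Omega(\epsilon_2^{-5})$ stochastic derivative queries, in a model that bounds only the variances of the oracles. Chen et al.~\cite{chen} allow gradients and full Hessians of saved samples to be evaluated repeatedly. For their class of losses, the optimal number of evaluations drops to $\widetilde\Theta(\epsilon_1^{-3}+\epsilon_2^{-3})$. Arguments of this kind hide information at points that have not been queried. They give nothing against a learner that can inspect each sampled function everywhere, which is the global oracle model of Foster et al.~\cite{foster}. In that model we know of no earlier bound whose dependence on $\epsilon_2$ exceeds the estimation rate $\epsilon_2^{-2}$.

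\begin{table}[t]
\centering
\caption{Bounds for finding an $(\epsilon_1,\epsilon_2)$-SOSP in high dimension, with the problem constants fixed. The entry for SNCG-2 omits its gradient samples. The bound marked $*$ holds even if every sampled Hessian is Lipschitz.}
\label{tab}
\small
\begin{tabular}{l|lll}
\toprule
result & access to the data & quantity counted & bound\\
\midrule
SNCG-2~\cite{liuyang} & reuse within a mini-batch & Hessian samples & $\widetilde O(\epsilon_2^{-5})$\\
Arjevani et al.~\cite{arjevani} & fresh queries & samples & $\widetilde O(\epsilon_1^{-3}+\epsilon_1^{-2}\epsilon_2^{-2}+\epsilon_2^{-5})$\\
\midrule
Arjevani et al.~\cite{arjevani} & zero-respecting queries & oracle calls & $\Omega(\epsilon_1^{-3}+\epsilon_2^{-5})$\\
Chen et al.~\cite{chen} & queries to saved samples & oracle calls & $\widetilde\Omega(\epsilon_1^{-3}+\epsilon_2^{-3})$\\
\midrule
Theorem~\ref{thm}(a) & unrestricted & samples & $\widetilde\Omega(\epsilon_2^{-5})$\\
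Theorem~\ref{thm}(b) & unrestricted & samples & $\widetilde\Omega(\epsilon_2^{-3})^*$\\
\bottomrule
\end{tabular}
\end{table}

We prove that \eqref{eq:count} is a statistical limit. Under the assumptions of~\cite{liuyang}, for small $\epsilon_2$ and in polynomial dimension, no learner can use fewer samples by more than logarithmic factors. Finding an SOSP thus takes polynomially more data than recognizing one. Moreover, for $\epsilon_2^{3/2}\le\epsilon_1\le1$, unlimited computation saves at most logarithmic factors over a method that queries each sample once.

The proof has two parts. The first is a sequence of mean estimation problems, arranged on a tree, in which every correct answer uses up samples. A vector correlated with an unknown mean is necessarily overfit to many of the samples. We index the next unknown mean by the value of that correlation. The overfit samples measure the wrong value, so they learn only about the wrong branch. The second part turns the tree into a smooth function that has negative curvature throughout a large ball, except at points that encode a solution. The difficulty here is that $\epsilon_1$ may be far larger than the gradients of the construction, so gradients cannot guide the search.

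Several ingredients come from earlier work. The correlation identity is that of fingerprinting and tracing arguments~\cite{buv,dssuv}, which also yield memorization bounds in convex learning~\cite{attias}. Hiding later questions from traced samples is the idea behind the lower bounds for adaptive data analysis in~\cite{hardt,steinke}. There an analyst reveals the questions one at a time, whereas our learner sees the whole tree at the outset. Chain constructions for stationarity are developed in~\cite{carmon,arjevani}, reductions from discrete local search to SOSPs appear in~\cite{konto}, and we use the random Fourier features of~\cite{rahimi}.

\section{Preliminaries and Building Blocks}
We work with the following class of problems.

\begin{ass}\label{ass}
(i) Each $f(\cdot;\xi)$ is twice differentiable and has an $L_1$-Lipschitz gradient. (ii) The Hessian of the mean $f$ is $L_2$-Lipschitz in the spectral norm. (iii) $f(0)-\inf f\le\Delta$. (iv) $\|\nabla f(x;\xi)-\nabla f(x)\|\le G$ for all $x$ and $\xi$.
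\end{ass}

\noindent{\bf Remark:} Conditions (i)--(iii) are those of~\cite{liuyang}, and (iv) implies the exponential moment condition used there. A lower bound under Assumption~\ref{ass} therefore applies to that setting.

A \emph{learner} is any measurable function of $n$ independent samples $\xi^1,\dots,\xi^n$ and an independent random seed. It knows the loss and the family of possible distributions.

Throughout, $\Lambda$ is a power of two that exceeds a sufficiently large absolute constant, and $\ell=\log\Lambda$. The letter $C$ denotes absolute constants. We fix an integer $1\le T\le\Lambda$ and a real number $1\le K\le\Lambda$, and put
\[
D=\Lambda^{50},\qquad \tau=\Lambda^{-5},\qquad M=\Lambda^3 .
\]
In the end, $T$ will be about $\Delta L_2^2/\epsilon_2^3$ and $K$ about $L_1/\epsilon_2$.

\medskip\noindent{\bf The tree.} Define the sets of directions and labels
\[
\cC=\{c\in D^{-3}\Z^D:\|c\|\le2\},\qquad \cL=\big(\tau\Z\cap[\tfrac12,2]\big)\times\{1,\dots,\Lambda^2\}.
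\]
A \emph{node} is a sequence $h=(c_1,l_1,\dots,c_t,l_t)$ with $0\le t\le T$, $c_s\in\cC$ and $l_s=(\kappa_s,\iota_s)\in\cL$. Its depth is $|h|=t$, and $h^s$ denotes its ancestor at depth $s$. Nodes of depth $T$ are \emph{leaves}. The set $\cH$ of nodes satisfies $\log|\cH|\le200\,TD\ell$.

A pair of \emph{tables} $(a,e)$ assigns a vector $a_h\in\R^D$ and a number $e_h\in[0,1]$ to each node. A node is \emph{valid} if $e_h<1$. We call $(a,e)$ \emph{extendable} if $\|a_h\|\le1$ for all $h$, the root is valid, and every valid node $h$ with $|h|<T$ has the following two properties:
\begin{itemize}
\item $\|a_h\|=1$;
\item for each $c\in\cC$ with $\|c-a_h\|\le1/4$, some $l\in\cL$ has $e_{(h,c,l)}=0$.
\end{itemize}

\noindent{\bf The data.} The unknown parameter is an array $u=(u_h)_{h\in\cH}$ of vectors in $\R^D$. The entry $\kappa_s$ of a node is a claimed value for $\ip{c_s}{u_{h^{s-1}}}$. For any array $y$, we measure the accuracy of these claims by
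\[
\dis_h(y)=\tau^{-1}\max_{1\le s\le|h|}\big|\ip{c_s}{y_{h^{s-1}}}-\kappa_s\big|,
\]
with the value $0$ at the root.

To generate one sample, draw independent $Z_h\sim N(0,I/D)$ and let $Y_h=u_h+KZ_h$. The sample is \emph{alive} at $h$ if $\dis_h(Y)\le T+2$. This event depends only on the strict ancestors of $h$, and it implies that the sample is alive at all of them. The sample $\xi$ consists of the nodes at which it is alive, together with the vectors $Y_h$ at those nodes only. We write $P_u$ for its law.

Let $\varrho_h=\max\{\|u_h\|,1/2\}$ and $\hat\varrho_h=\max\{\|Y_h\|^2-K^2,1/4\}^{1/2}$, and let $[\cdot]$ denote truncation to $[0,1]$. The population tables and their one-sample estimates are
\begin{align*}
e_h&=\big[\max\{\dis_h(u)-|h|,\ 8|\varrho_h-1|-1\}\big], & a_h&=p_h\,u_h/\varrho_h,\\
\hat e_h&=\big[\max\{\dis_h(Y)-|h|,\ 8|\hat\varrho_h-1|-1\}\big], & \hat a_h&=\mathbf 1\{\text{alive at }h\}\,Y_h/\hat\varrho_h .
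\end{align*}
Here $p_h=1$ if $e_h<1$, and $p_h=P_u(\text{alive at }h)$ otherwise. If the sample is not alive at $h$, then $\hat e_h=1$. Hence $(\hat a,\hat e)$ is a function of $\xi$. Validity always refers to the population table $e$.

The \emph{prior} draws the vectors $u_h$ independently from $N(0,I/D)$.

\begin{lemma}\label{lem:tables}
For every $u$ and $h$, we have $\|\hat a_h\|\le3K$ and
\[
\|\E\hat a_h-a_h\|\le C\Lambda^{-18},\qquad \big(\E|\hat e_h-e_h|^4\big)^{1/4}\le C\Lambda^{-18}.
\]
Under the prior, $(a,e)$ is extendable with probability at least $1-\Lambda^{-2}$.
\end{lemma}

About $K^2$ samples suffice to move from a valid node to a valid child. The next lemma shows that these costs add up along the tree.

\begin{lemma}\label{lem:burn}
There is an absolute constant $C_0\ge1$ with the following property. Draw $u$ from the prior, and give a learner $n\le TK^2/(C_0\ell)$ samples from $P_u$. If the learner outputs at most $M$ leaves, then the probability that one of them is valid is at most $2\Lambda^{-2}$.
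\end{lemma}

\noindent{\bf The landscape.} The second building block is deterministic. Its linearity in $a$ will allow the individual losses to be $K$ times rougher than their mean.

\begin{lemma}\label{lem:land}
There is an absolute constant $C_1$ such that, with $\Theta=\ell^{C_1}$, the following objects exist: a dimension $d\le\Lambda^{C_1}$; three times continuously differentiable functions
\[
\Psi(x;a,e)=\Psi_0(x;e)+\Psi_1(x;a),\qquad x\in\R^d,
\]
defined for all tables; and sets $\List(x)$ of at most $M$ leaves, depending only on $x$. They satisfy:
\begin{enumerate}
\item[(i)] $|\Psi_0|\le\Theta T$, $\|\nabla\Psi_0\|\le\Theta\sqrt T$, and $\|\nabla^2\Psi_0\|,\|\nabla^3\Psi_0\|\le\Theta$. The function $\Psi_1$ is linear in $a$, and $\|\nabla^k\Psi_1\|\le\Theta\max_h\|a_h\|$ for $0\le k\le3$.
\item[(ii)] Each $x$ has a set $\mathcal N(x)$ of at most $\Lambda^{15}D$ nodes such that, for all $e,e'$,
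\[
\|\nabla^2\Psi_0(x;e)-\nabla^2\Psi_0(x;e')\|\le\Theta\max_{h\in\mathcal N(x)}|e_h-e'_h|.
\]
\item[(iii)] If $(a,e)$ is extendable, $\|x\|\le\Lambda^{5/4}$ and $\nabla^2\Psi(x;a,e)\succeq-3\Theta^{-1}I$, then $\List(x)$ contains a valid leaf.
\end{enumerate}
\end{lemma}

\section{The Sample Lower Bound}
The hard loss is a rescaling of
\begin{equation}\label{eq:loss}
\phi(x;\xi)=\Psi\big(x;\hat a(\xi),\hat e(\xi)\big)+\frac{\|x\|^2}{2\Theta}.
\end{equation}
By Lemmas~\ref{lem:tables} and~\ref{lem:land}, an SOSP of its mean reveals a valid leaf. By Lemma~\ref{lem:burn}, finding such a leaf takes about $TK^2$ samples.

\begin{theorem}\label{thm}
There is an absolute constant $C$ such that the following holds. Given positive numbers $\Delta,L_1,L_2,G,\epsilon_1,\epsilon_2$, put
\[
K_0=L_1/\epsilon_2,\qquad T_0=\Delta L_2^2/\epsilon_2^3,
\]
and let $\Lambda$ be the least power of two that is at least $\max\{C,K_0,T_0,\epsilon_1L_2/\epsilon_2^2\}$. Suppose that
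\begin{equation}\label{eq:regime}
\min\{K_0,T_0\}\ge\log^C\Lambda,\qquad G\ge\max\big\{L_1\epsilon_2/L_2,\ \sqrt{\Delta\epsilon_2}\big\}.
\end{equation}
\begin{enumerate}
\item[(a)] There are a loss on $\R^d$, with $d\le\Lambda^C$, and a family of distributions, each satisfying Assumption~\ref{ass}, with the following property. For every learner that uses
\[
n\le\frac{\Delta L_1^2L_2^2}{\epsilon_2^5\,\log^C\Lambda}
\]
samples, there is a distribution in the family on which it returns an $(\epsilon_1,\epsilon_2)$-SOSP with probability at most $1/\Lambda$.
\item[(b)] If every $f(\cdot;\xi)$ is also required to have an $L_2$-Lipschitz Hessian, the same conclusion holds for $n\le\Delta L_2^2/(\epsilon_2^3\log^C\Lambda)$.
\end{enumerate}
\end{theorem}

For fixed $\Delta,L_1,L_2,G$ and $\epsilon_1\le1$, condition \eqref{eq:regime} holds for all small $\epsilon_2$.

\begin{cor}\label{cor}
Fix $\Delta,L_1,L_2,G$. Let $\epsilon_2$ be small, let $\epsilon_2^{3/2}\le\epsilon_1\le1$, and let $d=\lceil\epsilon_2^{-p}\rceil$ for a sufficiently large fixed $p$. Under Assumption~\ref{ass}, the minimax number of samples needed to find an $(\epsilon_1,\epsilon_2)$-SOSP with probability $2/3$ is $\widetilde\Theta(\epsilon_2^{-5})$.
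\end{cor}

\noindent{\bf Remark:} Part (a) agrees with \eqref{eq:count} in all four parameters, up to logarithmic factors. A query to a stochastic value, gradient or Hessian touches at most one new sample. The theorem therefore also bounds the number of such queries for every randomized algorithm, with almost surely smooth losses and bounded noise. It follows that the rate of~\cite{chen} is impossible under Assumption~\ref{ass} alone.

The result has limits. It addresses the curvature tolerance and does not establish the term $\epsilon_1^{-3}$. For $\epsilon_2=\sqrt{\epsilon_1}$, it gives $\widetilde\Omega(\epsilon_1^{-5/2})$ against the upper bound $\widetilde O(\epsilon_1^{-3})$. The exponents of the logarithm and of the dimension are large and have not been optimized. Finally, each sample is an exponentially long table, and we do not claim that the hard loss can be evaluated efficiently.

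\section{Conclusion}
Under Assumption~\ref{ass}, and in polynomially large dimension, the cost of drawing a new mini-batch for every negative curvature step is unavoidable in the worst case, up to logarithmic factors. No reuse of the data and no amount of computation removes it. It remains to find the smallest dimension in which this happens, and to decide whether it happens for losses with short descriptions.

\begin{thebibliography}{99}\small
\bibitem{natasha} Z. Allen-Zhu. Natasha 2: Faster non-convex optimization than SGD. In \emph{NeurIPS}, 2018.
\bibitem{arjevani} Y. Arjevani, Y. Carmon, J. C. Duchi, D. J. Foster, A. Sekhari, and K. Sridharan. Second-order information in non-convex stochastic optimization: Power and limitations. In \emph{COLT}, 2020. arXiv:2006.13476.
\bibitem{attias} I. Attias, G. K. Dziugaite, M. Haghifam, R. Livni, and D. M. Roy. Information complexity of stochastic convex optimization: Applications to generalization, memorization, and tracing. In \emph{ICML}, 2024.
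\bibitem{buv} M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. In \emph{STOC}, 2014.
\bibitem{carmon} Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford. Lower bounds for finding stationary points I. \emph{Mathematical Programming}, 2020.
\bibitem{chen} Q. Chen, W. Wu, H. Zhang, C. Zhang, C. Zheng, C. Fang, H. Li, and Z. Lin. Matching complexity for second-order stationary point with sample reuse. arXiv:2610.16832, 2026.
\bibitem{dssuv} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan. Robust traceability from trace amounts. In \emph{FOCS}, 2015.
\bibitem{spider} C. Fang, C. J. Li, Z. Lin, and T. Zhang. SPIDER: Near-optimal non-convex optimization via stochastic path-integrated differential estimator. In \emph{NeurIPS}, 2018.
\bibitem{foster} D. J. Foster, A. Sekhari, O. Shamir, N. Srebro, K. Sridharan, and B. Woodworth. The complexity of making the gradient small in stochastic convex optimization. In \emph{COLT}, 2019.
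\bibitem{ge} R. Ge, F. Huang, C. Jin, and Y. Yuan. Escaping from saddle points: Online stochastic gradient for tensor decomposition. In \emph{COLT}, 2015.
\bibitem{hardt} M. Hardt and J. Ullman. Preventing false discovery in interactive data analysis is hard. In \emph{FOCS}, 2014.
\bibitem{konto} A. Kontogiannis, V. Pollatos, S. Kanellopoulos, P. Mertikopoulos, A. Pagourtzis, and I. Panageas. The computational complexity of finding second-order stationary points. In \emph{ICML}, 2024.
\bibitem{liuyang} M. Liu and T. Yang. Stochastic non-convex optimization with strong high probability second-order convergence. arXiv:1710.09447, 2017.
\bibitem{rahimi} A. Rahimi and B. Recht. Random features for large-scale kernel machines. In \emph{NIPS}, 2007.
\bibitem{steinke} T. Steinke and J. Ullman. Interactive fingerprinting codes and the hardness of preventing false discovery. In \emph{COLT}, 2015.
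\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:tables}}
\begin{proof}
We have $\|Y_h\|^2\le K^2+\hat\varrho_h^2$ and $\hat\varrho_h\ge1/2$. Thus $\|Y_h/\hat\varrho_h\|^2\le4K^2+1\le9K^2$, which is the first claim. Next,
\begin{align*}
|\hat\varrho_h-\varrho_h|&\le\frac{|\hat\varrho_h^2-\varrho_h^2|}{\varrho_h}\le\frac{2K|\ip{u_h}{Z_h}|+K^2\big|\|Z_h\|^2-1\big|}{\varrho_h},\\
|\dis_h(Y)-\dis_h(u)|&\le\frac K\tau\sum_{s\le|h|}|\ip{c_s}{Z_{h^{s-1}}}|.
\end{align*}
The $L^4$ norms of the right sides are at most $CK^2/\sqrt D$ and $CTK/(\tau\sqrt D)\le C\Lambda^{-18}$, respectively. This proves the bound on $\hat e_h-e_h$.

Being alive at $h$ is independent of $Y_h$, so $\E\hat a_h=P_u(\text{alive at }h)\,\E[Y_h/\hat\varrho_h]$. Since $\E Y_h=u_h$,
\[
\Big\|\E\frac{Y_h}{\hat\varrho_h}-\frac{u_h}{\varrho_h}\Big\|=\Big\|\E\Big[\frac{Y_h}{\hat\varrho_h}\cdot\frac{\varrho_h-\hat\varrho_h}{\varrho_h}\Big]\Big\|\le\frac{CK^3}{\sqrt D}.
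\]
If $h$ is valid, then $\dis_h(u)<T+1$. By Markov's inequality, the sample then fails to be alive at $h$ with probability at most $C\Lambda^{-18}$. The bound on $\E\hat a_h-a_h$ follows for both valid and invalid nodes.

Call a node \emph{regular} if $|\|u_h\|-1|\le1/8$. Under the prior, nodes are independently irregular with probability at most $e^{-D/C}$. Consider the event that the root is regular and that, for each non-leaf $h$ and each $(c,\kappa)$, some child $(h,c,(\kappa,\iota))$ is regular. It fails with probability at most $e^{-D/C}+|\cH|e^{-D\Lambda^2/C}\le\Lambda^{-2}$.

On this event the root is valid. Let $h$ be a valid non-leaf. Then $3/4<\|u_h\|<5/4$, so $a_h=u_h/\|u_h\|$. If $\|c-a_h\|\le1/4$, then $\ip c{u_h}\in[9/16,25/16]$. Choose $\kappa$ within $\tau$ of this number, and choose $\iota$ so that $h'=(h,c,(\kappa,\iota))$ is regular. Then
\[
\dis_{h'}(u)\le\max\{\dis_h(u),1\}\le|h|+1=|h'|,
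\]
so $e_{h'}=0$. Finally, $\|a_h\|\le1$ holds at every node by definition.
\end{proof}

\section{Proof of Lemma~\ref{lem:burn}}
\begin{proof}
We may assume $n\ge1$, since a learner can ignore its samples, unless the stated bound on $n$ is below one. The case $n=0$ is covered at the end of the deterministic step below. Note that $n\le\Lambda^3$.

\emph{The posterior.} Let $I(h)$ be the set of samples alive at $h$. Reveal each sample from the root downwards. Whether its next vector is revealed depends only on vectors already revealed. The likelihood is therefore
\[
\text{const}\cdot\prod_h\prod_{i\in I(h)}\exp\Big(-\frac{D\|Y^i_h-u_h\|^2}{2K^2}\Big).
\]
Given the data and the seed, $u_h$ is thus Gaussian, with mean $\sum_{i\in I(h)}Y_h^i/(K^2+|I(h)|)$ and covariance $K^2I/\big(D(K^2+|I(h)|)\big)$.

Let $h$ be one of the output leaves, and write $I_t=I(h^{t-1})$ for $1\le t\le T+1$. These sets are nested and decreasing. For $t\le T$, define
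\begin{align*}
X_t&=\Big\langle c_t,\ \sum_{i\in I_t}Y^i_{h^{t-1}}-(K^2+|I_t|)u_{h^{t-1}}\Big\rangle\\
&=K\sum_{i\in I_t}\ip{c_t}{Z^i_{h^{t-1}}}-K^2\ip{c_t}{u_{h^{t-1}}}.
\end{align*}
The leaf is determined by the data and the seed. Conditionally on them, $X_t$ has mean zero and variance at most $4K^4(1+n)/D$. By Chebyshev's inequality, $|X_t|\le K^2/8$ holds for all $t$ and all output leaves, except with probability
\[
256\,TM(1+n)/D\le\Lambda^{-2}.
\]

\emph{A valid leaf uses up samples.} Suppose that this event holds and that an output leaf $h$ is valid. Then $|\ip{c_t}{u_{h^{t-1}}}-\kappa_t|\le(T+1)\tau$ for every $t$. In particular $\ip{c_t}{u_{h^{t-1}}}\ge3/8$, and hence
\[
K\sum_{i\in I_t}\ip{c_t}{Z^i_{h^{t-1}}}\ge K^2/4 .
\]
A sample $i\in I_{t+1}$ has $|\ip{c_t}{Y^i_{h^{t-1}}}-\kappa_t|\le(T+2)\tau$, so $K|\ip{c_t}{Z^i_{h^{t-1}}}|\le(2T+3)\tau$. Together, such samples contribute at most $n(2T+3)\tau\le1/8\le K^2/8$. Summing the remaining contributions over $t$ gives
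\begin{equation}\label{eq:burn}
\sum_{t=1}^T\ \sum_{i\in I_t\setminus I_{t+1}}\ip{c_t}{Z^i_{h^{t-1}}}\ge\frac{TK}8 .
\end{equation}
This is impossible if $n=0$.

\emph{A union bound.} Each sample occurs at most once in \eqref{eq:burn}. Fix a leaf and a deterministic choice of the $T$ disjoint index sets. The left side of \eqref{eq:burn} is then a centered Gaussian variable with variance at most $4n/D$. So the probability that \eqref{eq:burn} holds for some leaf and some choice of the sets is at most
\[
|\cH|\,(T+1)^n\exp\Big(-\frac{DT^2K^2}{512\,n}\Big)\le\exp\Big(201\,TD\ell-\frac{C_0TD\ell}{512}\Big).
\]
This is at most $\Lambda^{-2}$ when $C_0$ is large enough.
\end{proof}

\section{Proof of Lemma~\ref{lem:land}}
Call a $C^3$ map \emph{moderate} if it and its first three derivatives are bounded in operator norm by $\ell^{O(1)}$. All implied constants are absolute. This property survives a bounded number of products and compositions, as well as sums of $\ell^{O(1)}$ terms.

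For $0<p<p'$, fix a smooth function $\psi_{p,p'}:\R\to[0,1]$ that equals $1$ on $(-\infty,p]$ and $0$ on $[p',\infty)$. The derivatives of $\psi_{p,p'}(\|\cdot\|)$ have bounds that do not depend on the dimension.

For a parameter $\eta>0$ and $v\in\R^Q$, let $\smin(v)=-\eta\log\sum_je^{-v_j/\eta}$. Then
\[
\min_jv_j-\eta\log Q\le\smin(v)\le\min_jv_j .
\]
Up to sign and the factor $\eta^{1-k}$, the $k$th derivative of $\smin$ is a cumulant of the Gibbs distribution. For $1\le k\le3$, it is therefore $O(\eta^{1-k})$ with respect to the sup norm. Consequently, if $1/\eta$ and $\log Q$ are $\ell^{O(1)}$, the soft minimum of $Q$ uniformly moderate functions is moderate.

We first prove three propositions. The first makes a real variable behave like a bit, using curvature alone.

\begin{prop}\label{prop:bit}
For $0<\mu<1/4$, there are smooth periodic functions $\alpha,\beta:\R\to[0,1]$, with $k$th derivatives $O(\mu^{-k})$, that have the following property. If $\delta\in\R$, $\eta>0$ and
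\[
\delta\beta''(\theta)+\eta\alpha''(\theta)>-\eta,
\]
then $\theta$ is within $\mu$ of an integer $k$, $|\beta(\theta)-(k\bmod2)|\le2\mu$, and $(-1)^k\delta>-\eta/2$.
\end{prop}
\begin{proof}
Take a smooth probability density $\varphi$ supported in $[-\mu,\mu]$, obtained by rescaling a fixed one. Let $\beta$ be its convolution with $\dist(\theta,2\Z)$. Let $\alpha$ be its convolution with the $1$-periodic function that equals $\theta(1-\theta)/2$ on $[0,1]$. Then
\[
\delta\beta''(\theta)+\eta\alpha''(\theta)=-\eta+\sum_{k\in\Z}\varphi(\theta-k)\big(\eta+2(-1)^k\delta\big).
\]
At most one summand is non-zero, and the hypothesis says that it is positive. The bound on $\beta$ holds because $\dist(\cdot,2\Z)$ is $1$-Lipschitz.
\end{proof}

The second proposition makes curvature carry out a sequence of discrete choices. We write $[Q]=\{1,\dots,Q\}$.

\begin{prop}\label{prop:search}
Let $Q=2^q$, and suppose that $q$, $N$ and $1/\eta$ are $\ell^{O(1)}$. Let $U_\bi(y)$ be uniformly moderate functions, indexed by the sequences $\bi$ over $[Q]$ of length at most $N$, with $U_\emptyset=0$. There is a moderate function $P(y,\theta)$, $\theta\in\R^{2Nq}$, with the following property. If $\partial^2_{\theta_i}P(y,\theta)>-\eta$ for all $i$, then some $\bi$ satisfies:
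\begin{enumerate}
\item[(a)] $U_\bi(y)\le6Nq\eta$;
\item[(b)] if $\bi$ has length less than $N$, then $U_{\bi j}(y)>U_\bi(y)+\eta$ for every $j\in[Q]$;
\item[(c)] $\|\nabla_y^2P(y,\theta)-\nabla^2U_\bi(y)\|\le\eta/100$.
\end{enumerate}
Suppose also that $U_\bi=U^0_\bi+U^1_\bi$, where $U^1_{\bi j}$ does not depend on $j$. Then $P=P^0+P^1$, where $P^0$ is built in the same way from $U^0$, and $P^1$ is an average of the $U^1_\bi$ with weights that depend only on $\theta$.
\end{prop}
\begin{proof}
Identify $[Q]$ with $\{0,1\}^q$. We define $V_b$ for each binary string $b$ of length $|b|\le Nq$.
\begin{itemize}
\item If $q$ divides $|b|$, then $b$ spells a sequence $\bi$, and we set $V_b=U_\bi$. For $|b|<Nq$ we have $\min\{V_{b0},V_{b1}\}\le\min_jU_{\bi j}$.
\item Otherwise $b$ spells a sequence $\bi$ followed by an incomplete block. Let $V_b$ be the soft minimum of $U_{\bi j}$ over the $j$ that begin with this block. Then $e^{-V_b/\eta}=e^{-V_{b0}/\eta}+e^{-V_{b1}/\eta}$, so $\min\{V_{b0},V_{b1}\}\le V_b+\eta\log2$.
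\end{itemize}

Split $\sigma\in\{0,1\}^{2Nq}$ into consecutive pairs. Read $10$ as the digit $0$ and $01$ as the digit $1$. Let $b(\sigma)$ be the string read before the first pair equal to $00$ or $11$. Put
\[
g_\sigma(y)=V_{b(\sigma)}(y)+3\eta\big(\|\sigma\|_1-2|b(\sigma)|\big).
\]
Let $\Gamma=\ell^{O(1)}\ge1+\eta$ bound all $|g_\sigma|$ and $\|\nabla^2g_\sigma\|$. Apply Proposition~\ref{prop:bit} with $\mu=\eta/(800Nq\Gamma)$. Let $p_\sigma(\theta)$ be the probability of $\sigma$ when its bits are independent with means $\beta(\theta_i)$, and define
\[
P(y,\theta)=\sum_\sigma p_\sigma(\theta)g_\sigma(y)+\eta\sum_i\alpha(\theta_i).
\]
The map $\theta\mapsto(p_\sigma)_\sigma$ is moderate into $\ell_1$, and $y\mapsto(g_\sigma)_\sigma$ is moderate into $\ell_\infty$. Hence $P$ is moderate. A summand common to all arguments passes through $\smin$, which proves the last assertion.

Now assume that $\partial_{\theta_i}^2P>-\eta$ for all $i$. As a function of $\theta_i$, we have $P=\delta_i\beta(\theta_i)+\eta\alpha(\theta_i)+\text{const}$. Here $\delta_i$ is the average, over the other bits, of the change in $g$ when bit $i$ goes from $0$ to $1$. By Proposition~\ref{prop:bit}, each $\theta_i$ is near an integer. The parities of these integers form a string $\sigma$ with $p_\sigma\ge1-4Nq\mu$. The number $\delta_i$ differs from the corresponding change at $\sigma$ by at most $16Nq\mu\Gamma<\eta/2$. Therefore
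\begin{equation}\label{eq:flip}
\text{no single flip of $\sigma$ decreases $g_\sigma(y)$ by more than $\eta$.}
\end{equation}

Write $b=b(\sigma)$. All pairs after pair number $|b|+1$ are $00$, since removing a $1$ from one of them would decrease $g$ by $3\eta$. Suppose $|b|<Nq$. Pair number $|b|+1$ is $00$ or $11$, so each of $b0$ and $b1$ can be reached by one flip. That flip decreases the second term of $g$ by at least $3\eta$. By \eqref{eq:flip}, $\min\{V_{b0},V_{b1}\}\ge V_b+2\eta$. This rules out an incomplete block. Thus in all cases $V_b=U_\bi$ for some $\bi$, and (b) holds.

If $b$ is empty, (a) is trivial. Otherwise, changing the first pair to $00$ makes the string empty, and \eqref{eq:flip} gives $V_b\le6\eta|b|$. This is (a). Finally, the difference in (c) is at most $2\Gamma\cdot4Nq\mu=\eta/100$.
\end{proof}

The third proposition stores a very long vector in a unit vector, with constant absolute precision. Set $m=2D^9$.

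\begin{prop}\label{prop:embed}
There are an absolute constant $\rho>0$, a smooth map $\Phi$ from $\R^D$ to the unit sphere of $\R^m$, and a smooth map $\pi$ from the open $\rho$-neighborhood of $\Phi(\{\|y\|\le3D^3\})$ to $\R^D$, with the following properties. The derivatives of orders $1$ to $3$ of both maps are bounded by an absolute constant. If $\|y\|\le3D^3$ and $\|r-\Phi(y)\|<\rho$, then
\[
\|\pi(r)-y\|\le6\|r-\Phi(y)\|,\qquad\|r-\Phi(\pi(r))\|\le\|r-\Phi(y)\|.
\]
\end{prop}
\begin{proof}
Let $m_0=D^9$, draw $g_1,\dots,g_{m_0}$ independently from $N(0,I_D)$, and put
\[
\Phi(y)=m_0^{-1/2}\big(\cos\ip{g_i}y,\ \sin\ip{g_i}y\big)_{i\le m_0}.
\]
For $k\le4$, the empirical moment tensor of order $2k$ has expected squared Frobenius error at most $\E\|g_1\|^{4k}/m_0\le C/D$. With probability at least $3/4$, all four errors are at most $1/2$. Since
\[
\|\nabla^k\Phi(y)[v,\dots,v]\|^2=m_0^{-1}\sum_i\ip{g_i}v^{2k},
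\]
the derivatives of orders $1$ to $4$ are then bounded by a constant, and $\|\nabla\Phi\|^2\le3/2$. For $\|v\|\le1$, we also obtain
\[
\|\Phi(y+v)-\Phi(y)\|^2=\frac2{m_0}\sum_i\big(1-\cos\ip{g_i}v\big)\ge\frac{\|v\|^2}2-\frac{7\|v\|^4}{24}\ge\frac{\|v\|^2}5 .
\]
For a fixed $v$ with $\|v\|\ge1$, the middle expression has mean $2(1-e^{-\|v\|^2/2})>3/4$. By Hoeffding's inequality it exceeds $1/2$, except with probability $e^{-m_0/C}$. Take a union bound over a $1/10$-net of $\{1\le\|v\|\le8D^3\}$, which has $e^{O(D\log D)}$ points, and use the Lipschitz bound on $\Phi$. We can thus fix the $g_i$ so that the derivative bounds hold and
\begin{equation}\label{eq:bilip}
\|\Phi(y)-\Phi(y')\|\ge\tfrac13\min\{\|y-y'\|,1\}\qquad\text{whenever }\|y-y'\|\le8D^3.
\end{equation}

Let $\pi(r)$ minimize $\frac12\|\Phi(y')-r\|^2$ over $\|y'\|\le4D^3$, and let $y$ be as in the statement. Every minimizer satisfies $\|\Phi(y')-\Phi(y)\|\le2\|r-\Phi(y)\|$. For $\rho<1/6$, inequality \eqref{eq:bilip} then gives $\|y'-y\|\le6\|r-\Phi(y)\|$. On the ball of radius $6\rho$ about $y$, the Hessian of the objective is
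\[
\nabla\Phi^\top\nabla\Phi+\ip{\Phi-r}{\nabla^2\Phi}\succeq\big(\tfrac12-C\rho\big)I\succeq\tfrac14I,
\]
provided that $\rho$ is a small enough constant. The minimizer is therefore unique and interior. By the implicit function theorem, it depends smoothly on $r$.

Differentiate the equation $\nabla\Phi(\pi(r))^\top(\Phi(\pi(r))-r)=0$ up to three times. Each derivative of $\pi$ is expressed through the inverse of the Hessian above, the first four derivatives of $\Phi$, the bounded vector $\Phi-r$, and lower derivatives of $\pi$. This gives the dimension-free bounds.
\end{proof}

For a moderate map $\varphi$ on $\R^D$, define
\[
\varphi^\sharp(r)=\psi_{\rho/4,\rho/2}\big(\|r-\Phi(\pi(r))\|\big)\;\psi_{2.5,3}\big(\|\pi(r)\|/D^3\big)\;\varphi(\pi(r)).
\]
Its support is a compact subset of the domain of $\pi$, so it extends by zero to a moderate map on $\R^m$. If $\|y\|\le2D^3$ and $\|r-\Phi(y)\|\le\rho/4$, then $\varphi^\sharp(r)=\varphi(\pi(r))$.

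\begin{proof}[Proof of Lemma~\ref{lem:land}]
We build a function that stores one valid node at each depth. Whenever a depth is missing, a short program is forced to compute a node for it. The program reads $a_h$, magnifies it until it can be rounded, chooses a label, and stores the resulting child. Until Step 4, we assume that $\|a_h\|\le1$ for all $h$. We treat $e$ as an additional variable with the sup norm, so that moderation is joint in $(x,e)$.

\medskip\noindent\emph{Step 1: variables and codes.} Put
\[
k_*=3\log_2D,\qquad N=3k_*+9,\qquad Q=2^q=2D,\qquad \eta=\frac{\zeta}{6Nq}.
\]
Here $\zeta>0$ is an absolute constant so small that $\delta_0:=3\zeta^{1/4}\le\min\{\rho/4,1/60\}$. Then $1/\eta=O(\ell^2)$ and $\eta\log M\le0.1$.

The vector $x$ consists of \emph{flags} $\vartheta_1,\dots,\vartheta_T\in\R$, the variables $\theta$ of Proposition~\ref{prop:search}, \emph{storage pools} numbered $1,\dots,T$, and \emph{work pools} numbered $0,\dots,k_*$. Each pool contains $M$ \emph{registers} $z=(s,w)\in\R\times\R^m$. The total dimension is $\Lambda^{O(1)}$.

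Let $z\mapsto\bar z=(\bar s,\bar w)$ be a smooth radial map with bounded derivatives that is the identity for $\|z\|\le3$ and satisfies $3\le\|\bar z\|\le4$ otherwise. The \emph{content} of a register is $\bar s\bar w\in\R^m$.

Since $\log|\cH|=o(m)$, there are unit vectors $\chi_h\in\R^m$, $h\in\cH$, at mutual distances at least $1$. Define
\[
\val_t(r)=\sum_{|h|=t}\psi_{0.1,0.2}(\|r-\chi_h\|)\,(1-e_h),\qquad\omega_h(r)=\psi_{0.2,0.4}(\|r-\chi_h\|).
\]
At depth zero we instead set $\val_0\equiv1$ and $\omega_\emptyset\equiv1$. The bumps have disjoint supports, so these functions are moderate. Let $\List(x)$ be the set of leaves $h$ such that some register in storage pool $T$ has content within $0.2$ of $\chi_h$. It has at most $M$ elements. Also put $\on(\vartheta)=\psi_{1/4,3/4}(\dist(\vartheta,2\Z+1))$.

For rounding, let $B=4D(D+1)$. For a \emph{shift} $\nu\in\{0,\dots,D\}$ and $y\in\R^D$, define
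\[
\clr_\nu(y)=\prod_{i=1}^D\Big(1-\psi_{1,2}\Big(\frac{\dist(y_i,\,4D\nu+B\Z)}D\Big)\Big),\qquad
c_\nu(y)=\frac B{D^3}\Big\lfloor\frac{y-4D\nu\mathbf 1}B\Big\rfloor,
\]
where the floor acts on each coordinate. These functions have four properties.
\begin{itemize}
\item The first three derivatives of $\clr_\nu$ are $O(1)$, because each factor lies in $[0,1]$ and has $k$th derivative $O(D^{-k})$.
\item Each coordinate of $y$ makes a factor differ from $1$ for at most one shift. So for every $y$, some $\nu$ has $\clr_\nu(y)=1$.
\item The map $c_\nu$ is locally constant on the open set $\{\clr_\nu>0\}$.
\item We have $\|c_\nu(y)-y/D^3\|\le2B\sqrt D/D^3\le1/8$.
\end{itemize}
Let $v$ stand for $e$ or $\chi$. By the first and third properties, the map
\[
v_{h,\nu,l}(y)=\big(1-\psi_{1/4,1/2}(\clr_\nu(y))\big)\,v_{(h,\,c_\nu(y),\,l)}
\]
is moderate. We take it to be zero when $c_\nu(y)\notin\cC$.

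\medskip\noindent\emph{Step 2: the program.} We describe $U_\bi$ as a sum of terms, beginning with the empty sum. Each entry of $\bi$ performs one move. A move has at most $Q$ options, which we repeat as needed to make exactly $Q$.

To \emph{write} a target $A(x)\in\R^m$ into a pool means the following three moves.
\begin{enumerate}
\item[W1.] Choose a register $z$ in the pool, and add the term $2\|\bar z\|^2$.
\item[W2.] Making no choice, replace this term by
\[
W(z,A)=\|\bar w\|^2-2\bar s\ip{\bar w}A+\bar s^2+(\bar s^2-1)_+^4+\eta\big(1-\bar s^2/16\big).
\]
\item[W3.] Making no choice, add the term $(1-\bar s^2)_+^4$.
\end{enumerate}
The first three summands of $W$ equal $\|\bar w-\bar sA\|^2+\bar s^2(1-\|A\|^2)$. All targets below have norm at most $1$.

Let $r_k$ be the content of the register chosen in work pool $k$. Regard $\R^D$ as the first $D$ coordinates of $\R^m$, and let $y_0$ be the projection of $r_0$ onto it. The program has $N$ moves in total.
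\begin{enumerate}
\item Choose $t\in[T]$ and a register in storage pool $t-1$, with content $r$. Add the term $\on(\vartheta_t)+(0.3-\val_{t-1}(r))_+^4$. No register is needed if $t=1$.
\item Write $\sum_{|h|=t-1}\omega_h(r)a_h$ into work pool $0$.
\item Write $\Phi(2y_0)$ into work pool $1$. For $k=2,\dots,k_*$, write $(\Phi(2\,\cdot))^\sharp(r_{k-1})$ into work pool $k$.
\item Choose a shift $\nu$, and add the term $1-\clr_\nu^\sharp(r_{k_*})$.
\item Choose $l\in\cL$, and add the term $\Look(e)$, where
\[
\Look(v)=\sum_{|h|=t-1}\omega_h(r)\,v_{h,\nu,l}^\sharp(r_{k_*}).
\]
\item Write $\Look(\chi)$ into storage pool $t$.
\end{enumerate}
Every term is non-negative. Each is formed by a bounded number of operations on the moderate maps above, so the $U_\bi$ are uniformly moderate. Let $P$ be the function given by Proposition~\ref{prop:search}, with its parameters fixed uniformly over the tables.

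\medskip\noindent\emph{Step 3: the storage term.} Let $S_t=-\smin(-\val_t)$, where the soft minimum runs over the contents of storage pool $t$. Then $S_t$ is moderate and
\[
\max\val_t\le S_t\le\max\val_t+0.1 .
\]
Choose $R=\ell^{O(1)}$ with $R\ge5(\sup\|\nabla^2P\|+2)$. Then choose $\mu'<1/4$, with $1/\mu'=\ell^{O(1)}$, such that $2\mu'R\sup\|\nabla^2S_t\|\le\eta/100$. Take $\alpha,\beta$ from Proposition~\ref{prop:bit} with parameter $\mu'$, and define
\begin{equation}\label{eq:Psi}
\Psi=P+R\sum_{t=1}^T\Big(\beta(\vartheta_t)\big(\tfrac12-S_t\big)+\tfrac15\alpha(\vartheta_t)\Big).
\end{equation}

\medskip\noindent\emph{Step 4: properties (i) and (ii).} The table $a$ enters only through the summand $-2\bar s\ip{\bar w}A$ in instruction 2. This summand is linear in $a$ and does not involve $e$. It is introduced by a move with no choice and is never changed afterwards. By the last assertion of Proposition~\ref{prop:search}, $\Psi=\Psi_0(x;e)+\Psi_1(x;a)$, where $\Psi_1$ is linear in $a$ and moderate for $\max_h\|a_h\|\le1$. We extend $\Psi_1$ linearly to all $a$.

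The $T$ summands in \eqref{eq:Psi} are moderate and depend on disjoint groups of coordinates of $x$. Their sum thus has value at most $T\ell^{O(1)}$, gradient at most $\sqrt T\ell^{O(1)}$, and second and third derivatives at most $\ell^{O(1)}$. This proves (i).

By joint moderation and the same block structure, $\nabla^2\Psi_0(x;e)$ is $\ell^{O(1)}$-Lipschitz in $e$ for the sup norm. Near a fixed $x$, each storage register reads at most one entry of $e$ through $\val$. The term $\Look(e)$ reads at most one entry for each choice of a storage register, a register in the last work pool, a shift and a label. The number of entries read is therefore at most
\[
TM+TM^2(D+1)|\cL|\le\Lambda^{15}D .
\]
Let $\mathcal N(x)$ be the set of these nodes. Changing $e$ outside $\mathcal N(x)$ does not change $\Psi_0$ near $x$, so (ii) follows.

\medskip\noindent\emph{Step 5: property (iii).} Take $C_1$ large enough for the bounds above and for $3/\Theta\le\eta/32$. Let $(a,e)$ be extendable, $\|x\|\le\Lambda^{5/4}$, and $\nabla^2\Psi(x)\succeq-(\eta/32)I$.

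By the choice of $R$, the $t$th bracket in \eqref{eq:Psi} has second derivative greater than $-1/5$ in $\vartheta_t$. Proposition~\ref{prop:bit} leaves two possibilities.
\begin{itemize}
\item Flag $t$ is \emph{off}. Then $\on(\vartheta_t)=0$, $\beta(\vartheta_t)\le2\mu'$ and $S_t<0.6$. Every content in storage pool $t$ has $\val_t<0.6$.
\item Flag $t$ is \emph{on}. Then $\on(\vartheta_t)=1$ and $S_t>0.4$. Some content in storage pool $t$ has $\val_t>0.3$.
\end{itemize}
If flag $T$ is on, then $\List(x)$ contains a valid leaf. It remains to derive a contradiction from the assumption that some flag is off.

We have $\partial_{\theta_i}^2P=\partial^2_{\theta_i}\Psi>-\eta$ for all $i$. Let $\bi$ be the sequence given by Proposition~\ref{prop:search}. By part (a), every term of $U_\bi$ is at most $\zeta$.

\emph{The instructions completed by $\bi$ are correct.} A completed write has $|\bar s^2-1|\le\zeta^{1/4}$ and $\|\bar w-\bar sA\|\le\zeta^{1/2}$. Its content is therefore within $\delta_0$ of its target. We go through the instructions in order.
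\begin{itemize}
\item After instruction 1, flag $t$ is off and $\val_{t-1}(r)>0$. So $\omega_h(r)=1$ for a valid node $h$ of depth $t-1$. The target of instruction 2 is the unit vector $a_h$.
\item After instruction 2, $\|y_0-a_h\|\le\delta_0$. Put $y_k=\pi(r_k)$ for $k\ge1$. By induction and Proposition~\ref{prop:embed}, the target in work pool $k$ is the unit vector $\Phi(2y_{k-1})$, and after that write
\[
\|y_k-2y_{k-1}\|\le6\delta_0,\qquad\|2^{-k}y_k-a_h\|\le\delta_0+6\delta_0\sum_{j=1}^k2^{-j}\le7\delta_0 .
\]
The induction continues because $\|2y_{k-1}\|\le2^k(1+7\delta_0)\le2D^3$.
\item After instruction 4, $\clr_\nu(y_{k_*})\ge1/2$. The vector $c=c_\nu(y_{k_*})$ satisfies $\|c-a_h\|\le1/8+7\delta_0\le1/4$, so $c\in\cC$. For every label $l$, we then have $\Look(v)=v_{(h,c,l)}$.
\item After instruction 5, $e_{(h,c,l)}\le\zeta$. The target of instruction 6 is the unit vector $\chi_{(h,c,l)}$.
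\end{itemize}
If instruction 6 were complete, storage pool $t$ would contain a content with $\val_t\ge1-\zeta>0.6$. This is impossible, since flag $t$ is off. Hence $\bi$ has length less than $N$.

\emph{Some option for the next move increases $U_\bi$ by at most $\eta$.} This will contradict part (b) of Proposition~\ref{prop:search}. There are six cases.
\begin{itemize}
\item \emph{Instruction 1.} Choose the first $t$ whose flag is off. If $t>1$, then flag $t-1$ is on, and we choose a register with $\val_{t-1}>0.3$. The new term is zero.
\item \emph{Instruction 4.} Some shift has $\clr_\nu(y_{k_*})=1$, and its term is zero.
\item \emph{Instruction 5.} By extendability, some label has $e_{(h,c,l)}=0$.
\item \emph{Move W1.} Some register in the pool has $2\|z\|^2\le2\Lambda^{5/2}/M\le\eta$.
\item \emph{Move W2.} The present term satisfies $2\|\bar z\|^2\le\zeta$, so $\bar s^2<1$. Hence $W(z,A)\le2\|\bar z\|^2+\eta$.
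\item \emph{Move W3.} Here $W(z,A)\le\zeta$ and $\|A\|=1$. This forces $\|\bar z\|<2$, so $\bar z=z$ near $x$. Suppose that $s^2\le1$, and consider the unit direction $(1,A)/\sqrt2$ in the register $z$.

Neither $A$ nor any other term of $U_\bi$ depends on this register, and $w-sA$ is constant along the direction. The second derivative of $U_\bi$ along it is therefore $-\eta/16$. By part (c), that of $P$ is at most $-\eta/16+\eta/100$.

The sum in \eqref{eq:Psi} does not depend on the work pools. If $z$ lies in storage pool $t$, the sum contributes at most $\eta/100$, because flag $t$ is off. The total is less than $-\eta/32$, contrary to our hypothesis. Thus $s^2>1$, and the term added by W3 is zero.
\end{itemize}
This contradiction shows that all flags are on, and proves (iii).
\end{proof}

\section{Proof of Theorem~\ref{thm} and Corollary~\ref{cor}}
\begin{proof}[Proof of Theorem~\ref{thm}]
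Let $\Theta$ be as in Lemma~\ref{lem:land}. Put
\[
T=\Big\lfloor\frac{T_0}{(50\Theta^4)^2}\Big\rfloor,\qquad
K=\frac{K_0}{50\Theta^4}\ \text{ for (a)},\qquad K=1\ \text{ for (b)}.
\]
If the constant in the theorem is large enough, \eqref{eq:regime} gives $1\le T,K\le\Lambda$ and $K\le K_0/(50\Theta^4)$.

\emph{Class membership.} Let $\phi(x;\xi)$ be the loss \eqref{eq:loss}, and let $\phi$ be its mean under $P_u$. By linearity,
\[
\phi(x)=\E\Psi_0(x;\hat e)+\Psi_1(x;\E\hat a)+\frac{\|x\|^2}{2\Theta}.
\]
Lemma~\ref{lem:tables} gives $\|\hat a_h\|\le3K$ and $\|\E\hat a_h\|\le2$. By Lemma~\ref{lem:land}(i), for every $u$, $x$ and $\xi$,
\begin{gather*}
\|\nabla^2\phi(x;\xi)\|,\ \|\nabla^3\phi(x;\xi)\|\le5K\Theta,\qquad\|\nabla^3\phi(x)\|\le3\Theta,\\
\phi(0)-\inf\phi\le6\Theta T,\qquad\|\nabla\phi(x;\xi)-\nabla\phi(x)\|\le5\Theta(K+\sqrt T).
\end{gather*}
Define
\[
f(x;\xi)=\Theta\epsilon_2\lambda^2\,\phi(x/\lambda;\xi),\qquad\lambda=5\Theta^2\epsilon_2/L_2 .
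\]
Each $f(\cdot;\xi)$ has a gradient with Lipschitz constant at most $5K\Theta^2\epsilon_2\le L_1$. The mean has an $L_2$-Lipschitz Hessian. Each $f(\cdot;\xi)$ has a $KL_2$-Lipschitz Hessian, as required in (b). The initial gap is at most $150\Theta^6T\epsilon_2^3/L_2^2\le\Delta$. The gradient noise is at most
\[
25\Theta^4(K+\sqrt T)\frac{\epsilon_2^2}{L_2}\le\frac12\Big(\frac{L_1\epsilon_2}{L_2}+\sqrt{\Delta\epsilon_2}\Big)\le G .
\]
So Assumption~\ref{ass} holds for every $P_u$.

\emph{An SOSP reveals a valid leaf.} Suppose that $(a,e)$ is extendable and that $\lambda x$ is an $(\epsilon_1,\epsilon_2)$-SOSP of $f$. Then
\[
\|\nabla\phi(x)\|\le\frac{\epsilon_1L_2}{5\Theta^3\epsilon_2^2}\le\Lambda,\qquad\nabla^2\phi(x)\succeq-\Theta^{-1}I .
\]
The first inequality and Lemma~\ref{lem:land}(i) give $\|x\|\le\Theta(\Lambda+\Theta\sqrt T+2\Theta)\le\Lambda^{5/4}$.

Now fix any $x$, and let $\E$ refer to an independent draw of $\xi$. Lemma~\ref{lem:tables} gives
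\[
\E\max_{h\in\mathcal N(x)}|\hat e_h-e_h|\le(\Lambda^{15}D)^{1/4}\cdot C\Lambda^{-18}\le\Lambda^{-1}.
\]
Together with parts (i) and (ii) of Lemma~\ref{lem:land}, this shows that at every $x$,
\[
\big\|\nabla^2\phi(x)-\Theta^{-1}I-\nabla^2\Psi(x;a,e)\big\|\le\Theta\Lambda^{-1}+C\Theta\Lambda^{-18}\le\Theta^{-1}.
\]
At the SOSP we therefore have $\nabla^2\Psi(x;a,e)\succeq-3\Theta^{-1}I$. By Lemma~\ref{lem:land}(iii), $\List(x)$ contains a valid leaf.

\emph{The probability of success.} A learner that outputs $\hat x$ yields a learner that outputs the leaves in $\List(\hat x/\lambda)$. Suppose that $n\le TK^2/(C_0\ell)$. By Lemmas~\ref{lem:tables} and~\ref{lem:burn}, its probability of finding an SOSP, averaged over the prior, is at most $3\Lambda^{-2}\le1/\Lambda$. The same bound then holds for some fixed $u$. Finally, $TK^2/(C_0\ell)$ is at least $T_0K_0^2/\ell^{O(1)}$ in case (a), and at least $T_0/\ell^{O(1)}$ in case (b).
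\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Here $\Lambda$ is of order $\epsilon_2^{-3}$. The lower bound follows from Theorem~\ref{thm}(a), after adding unused coordinates to reach dimension $d$.

For the upper bound, we use the following result of Arjevani et al.~\cite{arjevani}. Suppose that $f$ has a bounded initial gap and a Lipschitz gradient and Hessian. Suppose also that the stochastic gradients have bounded variance and the stochastic Hessians have almost surely bounded error. With these constants fixed, their algorithm returns an $(\epsilon_1,\epsilon_2)$-SOSP with constant probability after
\[
\widetilde O(\epsilon_1^{-3}+\epsilon_1^{-2}\epsilon_2^{-2}+\epsilon_2^{-5})
\]
stochastic gradient and Hessian-vector queries. Each query uses a fresh sample, and $\widetilde O$ includes powers of $\log d$.

Assumption~\ref{ass} implies these hypotheses. Run the algorithm a constant number of times with tolerances $(\epsilon_2^{3/2}/2,\ \epsilon_2/2)$. Then select among the outputs using $\widetilde O(\epsilon_2^{-3})$ fresh samples. By vector and matrix concentration, these samples estimate the gradient and Hessian at each output to within a quarter of $\epsilon_2^{3/2}$ and $\epsilon_2$, respectively. This gives success probability $2/3$ with $\widetilde O(\epsilon_2^{-5})$ samples in total.
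\end{proof}

\end{document}
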